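# Joint Inference of Reward Machines and Policies in Almost Polynomial Time Under Random Reward Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that must discover an $n$-state reward machine while learning to act can need $n^{\Omega(n)}$ episodes. We show that a little randomness in the rewards removes almost all of this cost. Fix any finite Markov decision process and any machine over a label alphabet of constant size. Then add an independent random bit to the reward of each state-changing transition, leaving self-loops unperturbed. We give an algorithm that knows a bound on $n$, but neither the dynamics nor the machine. With high probability it finds a near-optimal policy, together with a reward model that is accurate under every policy. It uses $N^{O(\log\log N)}$ episodes and time, where $N$ is the product of the problem sizes, the horizon, and the inverses of the accuracy and the failure probability. No reachability or distinguishability assumption is made. The bound is tight: on some instances every algorithm needs $N^{\Omega(\log\log N)}$ episodes. The cost is polynomial if the machine is known to have no cycles other than self-loops, or if the perturbations have polynomially bounded densities. The almost polynomial upper bound also holds when an arbitrary discounted task is shaped with a random one-bit potential, which leaves its optimal policies unchanged.

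## 1 Introduction

A reward machine describes a task by a finite automaton that reads high-level events and emits rewards [1]. If the agent is given the machine, reinforcement learning (RL) in a finite Markov decision process (MDP) has polynomial complexity [2, 3].

Xu et al. [4] asked what can be done when the machine is hidden. Their algorithm, JIRP, alternates between q-learning and the inference of a minimal machine from counterexamples. It converges to an optimal policy in the limit, but the guarantee has no rate and requires solving an NP-hard inference problem. Related limit results appear in [5, 6], and the episode length that JIRP requires was recently reduced to a polynomial [7]. No efficient guarantee can hold for all machines, because a machine can hide a combination lock [8]. This leaves the question of whether joint inference is hard for typical machines or only for carefully built ones.

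Existing finite-sample results do not answer this question. Algorithms for regular decision processes pay for the inverse of a *distinguishability* gap between hidden states [9, 10, 11]. Algorithms for partially observable MDPs assume deterministic dynamics or quantitatively revealing observations [12, 13, 14]. A typical reward machine need not satisfy these conditions. For example, two of its states may differ only after an event that the environment makes very unlikely.

Automata learning has a classical notion of a typical machine: the graph is arbitrary and the outputs are random [15]. Freund et al. [16] learn such machines from random and semi-random walks, and Angluin et al. [17] study random outputs for a learner that chooses its input words. Cheng [18] learns automata with random transitions from uniformly random words. In RL, the input words are neither uniformly random nor freely chosen. They come from an arbitrary MDP, under policies that depend on the rewards.

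In this paper we determine the smoothed complexity [19] of joint inference. The MDP and the machine graph are arbitrary, but are fixed before the rewards are drawn. The agent knows a bound on the number of machine states and the parameters of the perturbation. With $N$ as in the abstract and a constant number of labels, we prove the following.

1. **Upper bound.** With one random bit on each state-changing transition, joint inference takes $N^{O(\log\log N)}$ episodes and time (Theorem 2). The bound is polynomial for machines known to be acyclic apart from self-loops, and for perturbations of polynomially bounded density. Self-loops may all pay zero, so rewards can stay sparse in time. They may also be observed with noise.
2. **Random shaping.** Take any reward machine with a discounted objective, and apply potential-based shaping [20, 21] with one fair coin per state. A near-optimal policy for the *original* task can then be learned at almost polynomial cost (Theorem 3).
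3. **Lower bound.** In the model of item 1, $N^{\Omega(\log\log N)}$ episodes are necessary, even with known deterministic dynamics and unlimited computation (Theorem 4).

To our knowledge, these are the first almost polynomial guarantees for RL with a hidden reward machine that allow an arbitrary graph and an arbitrary stochastic MDP.

Several ingredients come from earlier work. Identifying states by their responses to small experiments is the idea behind [15, 16], and tests given by regular languages are used in [11]. Building a model one time step at a time follows [22], and interleaving this with exploration follows [23].

The main difficulty is that, without a gap, the agent will sometimes confuse different states. Later experiments then start from mixtures of states, and the error can grow by a polynomial factor at every step. We avoid this with a nondeterministic hypothesis and a test which certifies that a measurement describes a single machine state.

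### 1.1 Motivating Example

A courier makes $d$ trips. On each trip it selects a route, and a fair coin decides whether it is inspected. The machine stores the trip number and one bit. An inspection flips the bit on certain secret trips and routes. At the end, the courier is paid for choosing the door that matches the bit.

Give each transition a random bonus of 0 or 1. On a route chosen in advance, the bonus depends on the hidden bit with probability $1/2$. However, one route in sixteen pays the bonus for both values of the bit and both outcomes of the coin. If there are many routes, an optimal policy can take such a route on nearly every trip, and those rewards reveal nothing about the bit.

The learner therefore cannot rely on the traces of good policies. It also cannot return to a machine state by replaying a long label sequence, since this succeeds with exponentially small probability. It has to use a partly learned machine to reach the states that it wants to test.

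## 2 Preliminaries

### 2.1 Markov Decision Processes and Reward Machines

**Definition 1.** A *labeled MDP* $\mathcal M=(S,s_I,A,p,\Sigma,L)$ has finite sets $S,A,\Sigma$ of states, actions and labels, an initial state $s_I$, transition probabilities $p(s,a,s')$, and a labeling function $L:S\times A\times S\to\Sigma$.

An episode produces a trajectory $s_0a_0\dots s_H$ with $s_0=s_I$ and labels $\ell_t=L(s_t,a_t,s_{t+1})$. A *policy* chooses actions, possibly at random, from the history of states and actions. A *position* is a pair $z=(t,s)$ with $0\le t<H$, and we write $z_t=(t,s_t)$.

**Definition 2.** A *reward machine* $\mathcal A=(V,v_I,\Sigma,\delta,\sigma)$ has a state set $V$ with $|V|\le n$, an initial state $v_I$, a transition function $\delta:V\times\Sigma\to V$, and rewards $\sigma:V\times\Sigma\to[0,1]$.

We write $v\cdot w$ for the state reached from $v$ on the word $w$, and $v_t=v_I\cdot\ell_0\dots\ell_{t-1}$. The agent observes MDP states, labels and rewards $r_t$. Each $r_t$ is drawn independently from a distribution on $[0,1]$ that is attached to $(v_t,\ell_t)$ and has mean $\sigma(v_t,\ell_t)$. The objective is $\mathbb E\sum_{t<H}\gamma^tr_t$ for a given $\gamma\in(0,1]$.

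A *hypothesis* is a reward machine that reads MDP transitions $(s,a,s')$. It is *$\varepsilon$-accurate* if, under every policy, with probability at least $1-\varepsilon$ all its $H$ outputs are within $\varepsilon$ of the values $\sigma(v_t,\ell_t)$. It then predicts the value of every policy to within $2H\varepsilon$.

Throughout, $\|\cdot\|$ is the maximum norm, and time counts arithmetic operations.

### 2.2 Reward Machines With Random Rewards

Each state $v$ has a set $I(v)\subseteq\Sigma$ of *idle* labels, all of which are self-loops at $v$. The remaining transitions $(v,\ell)$ are *active*. The agent knows a family $\mathcal I$ that contains every $I(v)$, and we put $b=|\Sigma||\mathcal I|$.

By default, all self-loops are idle and $\mathcal I=2^\Sigma$. Then $b$ is constant whenever $|\Sigma|$ is. If only a known "no event" label is idle, then $b=|\Sigma|$.

Let $c(u,w)$ be the number of distinct active transitions used by the run from $u$ on $w$. We fix $\mathcal M$, $\delta$ and the idle sets. The function $\sigma$ is then drawn once and is used in all episodes.

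**Definition 3.** The rewards are *$(k,\Delta,\eta)$-separating*, for an integer $k\ge1$ and $\Delta\in(0,1]$, if the following holds for all $u,v,w$ with $u\cdot w\ne v\cdot w$ and $c(u,w)=k$. With probability at least $1-\eta$ over $\sigma$, the runs from $u$ and $v$ on $w$ have rewards that differ by at least $\Delta$ at some step.

The probability bound is for each fixed word. As in Section 1.1, words on which the two runs agree may still exist after $\sigma$ is drawn. Section 4 shows that standard perturbations are separating.

## 3 Joint Inference by Probing (JIP)

The agent is given $S,A,\Sigma,H,\gamma,n,\mathcal I,k,\Delta$, an accuracy $\varepsilon\in(0,1]$ and a failure probability $\zeta\in(0,1/2]$. Put
$$N=\frac{n|S||A||\Sigma|H}{\varepsilon\zeta\Delta}.$$

The dynamics are learned first, by a standard reward-free argument in the style of [24].

**Lemma 1.** For $\xi\in(0,1)$, there is an algorithm that ignores rewards, runs in time polynomial in $|S|,|A|,H,1/\xi,1/\zeta$, and outputs a labeled MDP $\hat{\mathcal M}$. With probability at least $1-\zeta/4$, under every policy the laws of the labeled trajectory in $\mathcal M$ and $\hat{\mathcal M}$ are within total variation distance $\xi$.

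Until Theorem 1, we treat $p$ and $L$ as known.

### 3.1 Sketches and Probes

A run can be long and yet use few active transitions. We describe such a run by the part of the machine that it visits.

**Definition 4.** Number the states of the run from $u$ on $w$ in order of first visit, starting from 0. The *sketch* $\mathrm{sk}(u,w)$ consists of:

- the idle set of each numbered state;
- the list of distinct active transitions, in order of first use, each written as (source number, label, target number);
- the number of the final state.

Let $\mathcal G$ be the set of all possible sketches with at most $2k$ listed transitions. Its size is at most
$$G=\big((2k+1)^2b\big)^{2k+1}.$$
Call a machine *acyclic* if all its cycles are self-loops. In that case each listed transition leaves the newest state, and either returns to it or enters a new one. For a machine known to be acyclic, we restrict $\mathcal G$ accordingly and take $G=(2k+1)(2b)^{2k+1}$.

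A sketch $g$ defines a language $[g]$. To test a word, start at number 0, stay in place on idle labels, follow listed transitions, and reject on any other label. Accept if all listed transitions were used, their first uses were in the listed order, and the final number is correct. This needs $O(k^2)$ automaton states. Clearly $w\in[\mathrm{sk}(u,w)]$, and following the run from $u$ letter by letter gives
$$w'\in[\mathrm{sk}(u,w)]\quad\Longrightarrow\quad u\cdot w'=u\cdot w\ \text{ and }\ c(u,w')=c(u,w).\tag{1}$$

**Definition 5.** A *probe* at $z=(t,s)$ is a tuple $\varphi=(j,g,g',\ell)$ with $0\le j<H-t$, $g,g'\in\mathcal G$ and $\ell\in\Sigma$. A word *matches* $\varphi$ if it has a prefix $w\ell$ with $|w|=j$ and $w\in[g]\cap[g']$. The *weight* $q_z(\varphi)$ is the largest probability with which a policy started at $z$ produces a matching word.

There are at most $J=HG^2|\Sigma|$ probes at each position. Dynamic programming yields $q_z(\varphi)$ and a policy $\pi_{z,\varphi}$ that attains it. The *response* of a machine state $u$ to a probe of positive weight is
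$$f_z(u,\varphi)=\mathbb E_{\pi_{z,\varphi}}\big[\sigma(u\cdot w,\ell)\mid\text{match}\big].$$

If $c(u,w),c(v,w)\le2k$, we call $(|w|,\mathrm{sk}(u,w),\mathrm{sk}(v,w),\ell)$ *the probe of* $(u,v,w\ell)$. By (1), on every matching word the two runs have rewards exactly $\sigma(u\cdot w,\ell)$ and $\sigma(v\cdot w,\ell)$ at the probed step. We say that $u$ and $v$ are *$\theta$-apart at $z$* if some such probe has weight at least $\theta$ and these two rewards differ by at least $\Delta$.

A word of length at most $H-t$ is *$\theta$-common at $z$* if every probe that it matches has weight at least $\theta$. Prefixes of such a word are also $\theta$-common. A trajectory, or a prefix of one, is *$\theta$-common* if for each $t$ its labels from time $t$ on are $\theta$-common at $z_t$. The Markov property and a union bound give, under every policy,
$$\Pr[\text{the trajectory is not }\theta\text{-common}]\le HJ\theta.\tag{2}$$

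We use the parameters below, with $Y=n|S|HG$. Each is at least $(NG)^{-O(1)}$.
$$\varepsilon_0=\frac{\varepsilon}{10H},\qquad \kappa=\frac{\min(\Delta,\varepsilon_0)}{10H},\qquad \mu=\frac{\varepsilon_0}{2n|S|H},\qquad \nu=\frac{\mu}{2Y},$$
$$\beta=\frac{\kappa\nu^2}{48Y},\qquad \theta_2=\frac{\beta}{2HJ},\qquad \theta_1=\frac{\beta\theta_2}{2n^2|S|H^2J}.$$
Let $f_z(u)$ be the vector of responses of $u$ to all probes of weight at least $\theta_1$ at $z$.

### 3.2 Nondeterministic Hypotheses

A *move* $o=(a,s')$ from $z=(t,s)$ is *likely* if $p(s,a,s')\ge\mu$. The *record* $F_z(u)$ of a machine state $u$ is the vector with the following parts:

- the responses $f_z(u)$;
- for each likely move $o$ with label $\ell$, the reward $\sigma(u,\ell)$;
- for each such move, if $t<H-1$, the responses $f_{z'}(u\cdot\ell)$ at $z'=(t+1,s')$.

For any vector $R$ of this shape, we call these parts $R^{\rm now}$, $R^{\rm rew}_o$ and $R^{\rm next}_o$.

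The algorithm builds a *pool* $P_z$ of estimated records at each position. Pools at different positions are regarded as disjoint. At time 0 there is a single record $R_0$, which lies in $P_{z_0}$. A pool $P_z$ is *sound* if it has at most $n$ elements and each $R\in P_z$ has an *anchor* $u_R\in V$ with $\|R-F_z(u_R)\|\le\kappa$. The anchor of $R_0$ must be $v_I$. Anchors are used only in the analysis.

There is a *link* from $R\in P_z$ to $R'\in P_{z'}$ under a likely move $o$ if
$$\|R^{\rm next}_o-R'^{\,\rm now}\|\le6\kappa.$$
A *path* along a trajectory is a sequence $R_0,R_1,\dots,R_t$ that is linked under the moves of the trajectory. Let $Q_t$ be the set of endpoints of paths up to time $t$.

A state $v$ is *known at $z$* if some element of $P_z$ is within $3\kappa$ of $F_z(v)$. We fix one such element and call it $R_z(v)$. A trajectory is *tracked until $t$* if its first $t$ moves are likely and $v_i$ is known at $z_i$ for all $i\le t$. By the triangle inequality, the records $R_{z_i}(v_i)$ then form a path.

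**Definition 6.** A *tag* at $z=(t,s)$ is a pair $e=(R,g)$, where $g\in\mathcal G$ and $R$ lies in a pool at some time $t'<t$. The tag *holds* on a trajectory if

- $s_t=s$ and $\ell_{t'}\dots\ell_{t-1}\in[g]$; and
- some path up to time $t-1$ passes through $R$.

There are at most $Y$ tags at $z$, and the agent can check which of them hold.

For each tag $e$, consider a controller that chooses actions and, after seeing each move, also chooses a link. It succeeds if its own path witnesses that $e$ holds. Its state consists of the position, the current record and the state of the automaton for $[g]$. Dynamic programming therefore finds an optimal controller, whose actions define a policy $\pi_e$.

For two tags $e,e'$ at $z$, put
$$m(e,e')=\Pr_{\pi_e}[e\wedge e'],\qquad M(e,e')=\mathbb E_{\pi_e}\big[\mathbf 1_{e\wedge e'}F_z(v_t)\big].$$
Both can be estimated from ordinary episodes, by following $\pi_e$ until time $t$ and then probing (Appendix G).

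### 3.3 JIP Algorithm

**Algorithm 1: JIP**

1. Estimate the dynamics as in Lemma 1, with $\xi$ as specified in Appendix G. Use this estimate in all later computations.
2. Estimate $F_{z_0}(v_I)$ to accuracy $\beta$, and let the result be $R_0$.
3. For $t=1,\dots,H-1$ and each position $z=(t,s)$:
   - For all tags $e,e'$ at $z$, obtain an empirical frequency $\hat m(e,e')$ and an estimate $\hat M(e,e')$, each with error at most $\beta$.
   - For each $e$ with $\hat m(e,e)\ge\nu/2$, put $R_e=\hat M(e,e)/\hat m(e,e)$. *Accept* $R_e$ if
   $$\|\hat M(e,e')-\hat m(e,e')R_e\|\le9\beta/\nu\quad\text{for every tag }e'\text{ at }z.\tag{3}$$
   - Let $P_z$ be a maximal set of accepted records with pairwise distances greater than $2\kappa$. Abort if $|P_z|>n$.
4. Going backward in time, compute for each $R\in P_{(t,s)}$
   $$D(R)=\max_a\sum_{s'}p(s,a,s')\,d(R,a,s').$$
   Here $d=1$ for an unlikely move, and $d=0$ for a likely move at time $H-1$. Otherwise $d$ is the least $D(R')$ over links from $R$ under that move, or 1 if there is no link.
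5. Define a hypothesis $\mathcal H$ whose states are the records and a sink, starting at $R_0$. On a likely move $o$, it outputs $R^{\rm rew}_o$ clipped to $[0,1]$, and follows a link that minimizes $D$. Undefined transitions lead to the sink, and undefined outputs are 0. Return $\mathcal H$ and an optimal policy for it.

The vector $R_e$ estimates an average of the records of several machine states, and such an average need not behave like any single state. Test (3) checks that conditioning on a second tag does not change the average.

### 3.4 Convergence in Finite Time

The next lemma is the only place where the randomness of $\sigma$ is used. Its conclusion does not mention a policy, so it also applies to policies that depend on $\sigma$.

**Lemma 2.** Fix $\theta>0$. With probability at least $1-n^2|S|H\eta$, the following holds for all $z,u,v,w$. If $u$ and $v$ are not $\theta$-apart at $z$, the word $w$ is $\theta$-common at $z$, and $c(u,w)\ge k$, then $u\cdot w=v\cdot w$.

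In Lemmas 3–6 we assume that this conclusion holds for both $\theta_1$ and $\theta_2$. We also fix $t\in\{1,\dots,H\}$ and assume that all pools before time $t$ are sound. Lemmas 5 and 6 require $t<H$.

First, every path predicts the rewards, whichever links it takes.

**Lemma 3.** On a $\theta_1$-common trajectory, let $t'<t$ and $R\in Q_{t'}$. At every step from $t'$ on, the reward of the run from $u_R$ on $\ell_{t'}\ell_{t'+1}\dots$ is within $8\kappa t'$ of the true mean reward.

Call a trajectory prefix of length $t$ *regular* if it is $\theta_2$-common and, for all $t'<t$ and $R\in Q_{t'}$, the states $u_R$ and $v_{t'}$ are not $\theta_2$-apart at $z_{t'}$.

**Lemma 4.** Under every policy, the prefix of length $t$ is regular with probability at least $1-\beta$.

A tag is *pure for $x$* if $v_t=x$ on every regular prefix on which the tag holds. The next lemma recovers an exact machine state from an approximate one. This is what stops errors from compounding.

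**Lemma 5.** Every path up to time $t-1$ along a regular prefix of length $t$ witnesses a tag at $z_t$ that is pure for $v_t$.

**Lemma 6.** Suppose that the estimates at $z=(t,s)$ have error at most $\beta$.

(a) The algorithm does not abort at $z$, and $P_z$ is sound.

(b) Suppose that under some policy, with probability at least $\mu$, the trajectory is tracked until $t-1$ and $(s_t,v_t)=(s,x)$. Then $x$ is known at $z$.

**Theorem 1.** Suppose that the rewards are $(k,\Delta,\eta)$-separating with $\eta\le\zeta/(8n^2|S|H)$. Then JIP uses $(NG)^{O(1)}$ episodes and time. With probability at least $1-\zeta$ over the rewards and the episodes, it returns an $\varepsilon$-accurate hypothesis with at most $n|S|H+1$ states, and an $\varepsilon$-optimal policy.

## 4 Perturbed Rewards

### 4.1 Independent Perturbations

Say that the rewards are *$(h,\Delta)$-smoothed* if the idle rewards are fixed, the active rewards are independent, and
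$$\Pr\big[\,|\sigma(v,\ell)-x|<\Delta\,\big]\le2^{-h}$$
for every active transition $(v,\ell)$ and every real $x$.

For example, start from any rewards in $[0,1]$. Add a bonus of 1 to each active transition independently with probability $\rho\le1/2$, and then halve all rewards. This *bonus model* has $\Delta=1/4$ and $2^{-h}=1-\rho$. A fair bit gives $h=1$.

**Theorem 2.** Let the rewards be $(h,\Delta)$-smoothed with known $h>0$ and $\Delta$. Put $N_0=8n^2|S|H/\zeta$ and $k=\lceil(4/h)\log_2N_0\rceil$. Then JIP achieves the guarantee of Theorem 1 at cost $N^{O(1)}(2kb)^{O(k)}$. For a constant number of labels, the cost is:

(a) $N^{O(\log\log N)}$ if $h$ is constant;

(b) $N^{O(1)}$ if $h$ is constant and the machine is known to be acyclic;

(c) $N^{O(1)}$ if $h\ge\log_2\log_2N_0$.

Part (c) covers independent active rewards with densities at most $\lambda$. Take $\Delta=1/(2\lambda N_0)$ and $h=\log_2N_0$. The cost is then polynomial in $\lambda$ and the other parameters.

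### 4.2 Random Reward Shaping

Bonuses can change which policy is optimal. Potential-based shaping does not [20]. Given any rewards $\sigma_0:V\times\Sigma\to[0,1]$, draw independent fair bits $\Phi(v)$ and put
$$\sigma(v,\ell)=\tfrac13\big(1+\sigma_0(v,\ell)+\gamma\Phi(v\cdot\ell)-\Phi(v)\big).\tag{4}$$

**Theorem 3.** Let the number of labels be constant and let $\gamma\in[1/2,1)$. Fix any labeled MDP and any reward machine with at most $n$ states and rewards $\sigma_0$. Run JIP on the shaped rewards (4), with episodes of length
$$H=\Big\lceil\frac1{1-\gamma}\ln\frac6{\varepsilon(1-\gamma)}\Big\rceil.$$
With probability at least $1-\zeta$, it finds a policy that is $\varepsilon$-optimal for the infinite-horizon discounted objective of $\sigma_0$. Its cost is $N_1^{O(\log\log N_1)}$, where $N_1=n|S||A|/(\varepsilon\zeta(1-\gamma))$.

The potential is hidden from the agent and carries no information about which states are good. It helps only by making states distinguishable.

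## 5 A Matching Lower Bound

The factor $k^{O(k)}$ in Theorem 2 comes from enumerating sketches. It cannot be avoided, because a large machine can contain a small lock that the perturbation misses entirely.

**Theorem 4.** Let $k\ge2$, and let $\mathcal D$ be a distribution on $[0,1]$ with mass $2^{-h}$ at 0. Put $n=k\lceil3\cdot2^{3hk}\rceil+2$ and $\gamma=1$. There are a deterministic labeled MDP with two actions, five labels and $|S|,H=O(n^2)$, and a family of $n$-state machine graphs with fixed self-loop rewards, such that the following holds.

Draw the rewards of state-changing transitions independently from $\mathcal D$. Suppose that a learner knows the MDP, observes rewards without noise, and uses at most $K$ episodes. If it returns a 1-optimal policy with probability at least $1/2$ for every graph in the family, then $K+1\ge k^k/3$.

When $hk\ge\log_2k$, we have $k=\Theta((\log n)/h)$, as in Theorem 2. For fair bits, halving all rewards gives an instance of the bonus model with $\varepsilon=\zeta=1/2$ and $N=n^{\Theta(1)}$. Hence $N^{\Omega(\log\log N)}$ episodes are necessary. Taking $h=0$ gives the $n^{\Omega(n)}$ bound for unperturbed machines.

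## 6 Conclusion

For a constant number of labels and one random bit per state-changing transition, joint inference in finite MDPs has complexity $N^{\Theta(\log\log N)}$. More generally, the superpolynomial part of the cost is governed by how many distinct active transitions two runs can use before their rewards separate them.

Our polynomial factors are large, and we do not claim that JIP is practical. Its hypothesis depends on the time and on the MDP state, so it is not a minimal machine over labels. Three questions remain open here: recovering such a machine at similar cost, allowing function approximation, and perturbing the transitions instead of the rewards.

## A Proof of Lemma 1

Run $K'$ episodes. Before episode $i$, let $C_i(s,a)$ count the visits to $(s,a)$. Let $\hat{\mathcal M}_i$ be the empirical labeled MDP, completed arbitrarily where there are no data. Put
$$\Lambda=|S|+\ln(8|S||A|K'H/\zeta),\qquad \omega_i(s,a)=\min\big\{1,\sqrt{\Lambda/C_i(s,a)}\big\}.$$

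Apply Hoeffding's inequality to every pair $(s,a)$, every subset of $S$ and every sample size up to $K'H$. With probability at least $1-\zeta/8$, each empirical law of the next state and label is always within total variation distance $\omega_i(s,a)$ of the true law. Assume this event.

Let $X_i=\sum_{t<H}\omega_i(s_t,a_t)\in[0,H]$. Couple the two MDPs step by step. This shows that their trajectory laws under a policy $\pi$ are within distance $\min\{\mathbb E^\pi X_i,\hat{\mathbb E}^\pi_iX_i\}$.

In episode $i$, play a policy $\pi_i$ that attains $W_i=\max_\pi\hat{\mathbb E}^\pi_iX_i$. The distance bound gives $W_i\le(H+1)\mathbb E^{\pi_i}X_i$.

Each pair $(s,a)$ is visited at most $2H$ times in episodes with $C_i(s,a)<H$. In any other episode, its $j$th visit overall has $j\le2C_i(s,a)$, and so contributes at most $\sqrt{2\Lambda/j}$. The realized values of $X_i$ therefore sum to at most
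$$2|S||A|H+\sqrt{8\Lambda|S||A|K'H}.$$

By Azuma's inequality, except with probability $\zeta/8$, the sum $\sum_i\mathbb E^{\pi_i}X_i$ exceeds this by at most $H\sqrt{2K'\ln(8/\zeta)}$. Thus $\min_iW_i\le\xi$ for a polynomial $K'$. Output the model with the least $W_i$. ∎

## B Proof of Lemma 2

Fix $z,u,v$. Suppose that some word $w$ is $\theta$-common at $z$ and satisfies $u\cdot w\ne v\cdot w$ and $\max\{c(u,w),c(v,w)\}\ge k$. If there is no such word, there is nothing to prove for this triple.

Fix a shortest such $w$. This choice does not depend on $\sigma$. Every prefix of $w$ is $\theta$-common and leads $u$ and $v$ to different states. Each letter raises each count by at most one, so the maximum equals $k$.

By Definition 3, with probability at least $1-\eta$ some prefix $w'\ell$ of $w$ satisfies $|\sigma(u\cdot w',\ell)-\sigma(v\cdot w',\ell)|\ge\Delta$. The word $w$ matches the probe of $(u,v,w'\ell)$, so this probe has weight at least $\theta$. Hence $u$ and $v$ are $\theta$-apart at $z$. A union bound over $z,u,v$ completes the proof. ∎

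## C Proof of Lemma 3

We use induction on $t'$. For $t'=0$ the anchor is $v_I$, and the two runs coincide.

Let $t'\ge1$, and let $R$ be reached by a link from $R^-\in Q_{t'-1}$. Put $x=u_{R^-}\cdot\ell_{t'-1}$, $y=u_R$ and $z=z_{t'}$. Soundness and the definition of a link give
$$\|f_z(x)-f_z(y)\|\le\kappa+6\kappa+\kappa<\Delta.$$
Hence $x$ and $y$ are not $\theta_1$-apart at $z$.

Let $w\ell$ be a prefix of the labels from time $t'$ on. If $x\cdot w=y\cdot w$, the two rewards on $\ell$ are equal. Otherwise, Lemma 2 gives $c(x,w),c(y,w)<k$. The probe of $(x,y,w\ell)$ is then defined, and it has weight at least $\theta_1$ because the trajectory is $\theta_1$-common. The two rewards are the responses to this probe, so they differ by at most $8\kappa$.

The induction hypothesis for $R^-$ and the triangle inequality give the claim. ∎

## D Proof of Lemma 4

Fix a policy $\pi$, a position $z'=(t',s')$ with $t'<t$, and states $u,v$ that are $\theta_2$-apart at $z'$. Let $\varphi$ be a probe that witnesses this. Let $E$ be the event that $z_{t'}=z'$, $v_{t'}=v$, and some record in $Q_{t'}$ has anchor $u$.

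Consider the policy that follows $\pi$ until time $t'$ and, if it is at $z'$, continues with $\pi_{z',\varphi}$. With probability at least $\theta_2\Pr_\pi[E]$, the event $E$ occurs and the continuation matches $\varphi$. In that case the run from $u$ and the true run have rewards that differ by at least $\Delta>8\kappa H$. By Lemma 3, the trajectory is not $\theta_1$-common.

Now (2) gives $\Pr_\pi[E]\le HJ\theta_1/\theta_2$. Sum over $z',u,v$, and apply (2) with $\theta_2$. The probability of an irregular prefix is at most
$$n^2|S|H\cdot HJ\theta_1/\theta_2+HJ\theta_2=\beta.\qquad∎$$

## E Proof of Lemma 5

Let $\tau$ be the prefix. As $i$ decreases from $t$, the count $c(v_i,\ell_i\dots\ell_{t-1})$ starts at 0 and grows by at most one per step. Let $t'$ be the largest $i$ at which it equals $2k$, or 0 if there is none. Then $t'<t$.

Put $v=v_{t'}$ and $g=\mathrm{sk}(v,\ell_{t'}\dots\ell_{t-1})\in\mathcal G$. Let $R$ be the record of the path at time $t'$. The path witnesses the tag $(R,g)$.

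Let $\tau'$ be any regular prefix on which this tag holds. Let $v'$ be its machine state at time $t'$, and let $w'$ be its labels from that time on. By (1), $v\cdot w'$ is the final machine state of $\tau$. We must show that $v'\cdot w'=v\cdot w'$.

If $t'=0$, then $v'=v=v_I$ and we are done. Otherwise, (1) gives $c(v,w')=2k$. Put $u=u_R$. Both prefixes visit the position of $R$, both have $R\in Q_{t'}$, and both are regular. Hence $u$ is not $\theta_2$-apart from $v$ or from $v'$ at that position, and $w'$ is $\theta_2$-common there.

Let $w''$ be the shortest prefix of $w'$ with $c(v,w'')=k$. Lemma 2 gives $u\cdot w''=v\cdot w''$. After $w''$, the run from $v$ uses $k$ further distinct active transitions, and the run from $u$ uses them too. Thus $c(u,w')\ge k$. A second application of Lemma 2 gives $v'\cdot w'=u\cdot w'=v\cdot w'$. ∎

## F Proof of Lemma 6

Suppose that $e$ or $e'$ is pure for $x$. Then $\mathbf 1_{e\wedge e'}(F_z(v_t)-F_z(x))$ vanishes on regular prefixes and has norm at most 1 on the others. Lemma 4 and the two estimation errors give
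$$\|\hat M(e,e')-\hat m(e,e')F_z(x)\|\le3\beta.\tag{5}$$

**(a)** Let $R_e$ be accepted. Under $\pi_e$, the regular prefixes on which $e$ holds have probability at least $\nu/2-2\beta$. Each has a path up to time $t-1$, so by Lemma 5 a pure tag holds on it. There are at most $Y$ tags. Hence some tag $e'$, pure for some state $x$, satisfies
$$\hat m(e,e')\ge\frac{\nu/2-2\beta}{Y}-\beta\ge\frac{\nu}{4Y}.$$
Combining (3) and (5),
$$\|R_e-F_z(x)\|\le\Big(\frac{9\beta}{\nu}+3\beta\Big)\frac{4Y}{\nu}\le\frac{48Y\beta}{\nu^2}=\kappa.$$
So every accepted record has an anchor. Records at distance greater than $2\kappa$ have different anchors, which gives $|P_z|\le n$.

**(b)** Discard the irregular prefixes from the given event. What remains has probability at least $\mu-\beta\ge\mu/2$. Apply Lemma 5 to the path $(R_{z_i}(v_i))_{i<t}$ on each remaining prefix. Some tag $e$, pure for $x$, is then witnessed by this path with probability at least $\mu/(2Y)=\nu$.

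The state $v_i$ is a function of the history. Therefore the given policy, together with the rule "choose the link to $R_{z_i}(v_i)$", is a controller for the problem that defines $\pi_e$. The agent need not know this controller: optimality of $\pi_e$ already implies $m(e,e)\ge\nu$. Thus $\hat m(e,e)\ge\nu/2$.

By (5) with $e'=e$, we have $\|R_e-F_z(x)\|\le6\beta/\nu\le\kappa$. For any $e'$, (5) and $\hat m(e,e')\le1$ bound the left side of (3) by $3\beta+6\beta/\nu\le9\beta/\nu$. So $R_e$ is accepted. By maximality, some element of $P_z$ is within $2\kappa$ of $R_e$, and hence within $3\kappa$ of $F_z(x)$. ∎

## G Proof of Theorem 1

Assume first that the dynamics are known.

*Estimation.* Consider the coordinate of $M(e,e')$ that belongs to a probe $\varphi=(j,g,g',\ell)$ at $z=(t,s)$. Follow $\pi_e$ until time $t$ and, if $s_t=s$, continue with $\pi_{z,\varphi}$. By the Markov property,
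$$\mathbf 1_{e\wedge e'}\,\mathbf 1_{\rm match}\;r_{t+j}/q_z(\varphi)$$
is an unbiased estimate.

For a coordinate that belongs to a likely move $(a,s')$, play $a$ at time $t$ and include the factor $\mathbf 1[s_{t+1}=s']/p(s,a,s')$. Then use either $r_t$ or a probe at the next position. Step 2 is handled in the same way, without tags.

All these variables lie in $[0,1/(\mu\theta_1)]$, and there are $(NG)^{O(1)}$ quantities to estimate. Use fresh episodes for each. By Hoeffding's inequality, a predetermined total of $K=(NG)^{O(1)}$ episodes makes every error at most $\beta$, with probability at least $1-\zeta/4$. All the dynamic programs also have size $(NG)^{O(1)}$.

Lemma 2 holds for both thresholds with probability at least $1-\zeta/4$. Assume both events. Since $\beta\le\kappa$, the initial pool is sound. By Lemma 6(a) and induction, so are all pools.

*Tracking.* Say that tracking *fails* if the trajectory makes an unlikely move or reaches an unknown state. At each step, an unlikely move has probability at most $|S|\mu$. By Lemma 6(b), each unknown state at each position is the first failure with probability less than $\mu$. Under every policy, tracking therefore fails with probability at most $H|S|\mu+n|S|H\mu\le\varepsilon_0$.

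*Choice of links.* For $v$ known at $z$, let $U_z(v)$ be the largest probability, over policies, that tracking fails after starting from $z$ and $v$. Put $U_z(v)=1$ if $v$ is unknown.

We claim that $D(R_z(v))\le U_z(v)$ for every known $v$, by backward induction on time. Consider a likely move to $z'$ whose successor $v'$ is known. It has a link to $R_{z'}(v')$, so $d\le U_{z'}(v')$. A likely final move has $d=0$. Any other move is a tracking failure, and $d\le1$. Averaging over $s'$ and maximizing over $a$ proves the claim.

In particular, $D(R_0)\le\varepsilon_0$. By its definition, $D(R_0)$ bounds, under every policy, the probability that $\mathcal H$ meets an unlikely move or lacks a link before the last step.

*Accuracy.* Suppose that neither happens and that the trajectory is $\theta_1$-common. By soundness and Lemma 3, the output at time $t$ has error at most $\kappa+8\kappa t\le\varepsilon_0$. Since $HJ\theta_1\le\varepsilon_0$, the hypothesis is $2\varepsilon_0$-accurate. Its optimal policy is therefore $8H\varepsilon_0$-optimal.

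*Unknown dynamics.* Apply Lemma 1 with $\xi=\min\{\varepsilon_0,\zeta/(4K)\}$. The model $\hat{\mathcal M}$ is independent of $\sigma$, so the analysis above applies to an imagined execution of steps 2–5 in $\hat{\mathcal M}$.

In the real execution, let policies act arbitrarily after a transition that is impossible in $\hat{\mathcal M}$. The two executions can be coupled, rewards included, so that they differ with probability at most $K\xi\le\zeta/4$. Passing from $\hat{\mathcal M}$ to $\mathcal M$ changes each probability by at most $\xi$ and each value by at most $H\xi$.

The hypothesis is thus $3\varepsilon_0$-accurate in $\mathcal M$, and the policy is optimal to within $10H\varepsilon_0=\varepsilon$. The four failure probabilities sum to at most $\zeta$. ∎

## H Proof of Theorem 2

We show that the rewards are $(k,\Delta,2^{-hk/4})$-separating. Fix $u,v,w$ as in Definition 3. Let $y_1,\dots,y_k$ be the distinct active transitions of the run from $u$. Let $y_i'$ be the transition that the run from $v$ takes when $y_i$ is first used. The runs never meet, so $y_i'\ne y_i$.

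For a uniformly random subset $Z\subseteq\{y_1,\dots,y_k\}$, each index $i$ satisfies $y_i\in Z$ and $y_i'\notin Z$ with probability at least $1/4$. Fix a set $Z$ with at least $k/4$ such indices, and condition on all rewards outside $Z$. For these indices, the events $|\sigma(y_i)-\sigma(y_i')|<\Delta$ are independent, and each has probability at most $2^{-h}$. This proves the claim.

Our choice of $k$ gives $2^{-hk/4}\le1/N_0$, so Theorem 1 applies. For constant $h$ we have $k=O(\log N)$, and the two bounds on $G$ give (a) and (b). In case (c), $k\log(2k)=O(\log N_0)$. ∎

## I Proof of Theorem 3

We show that (4) is $(k,\gamma/6,2^{1-k/(2|\Sigma|)})$-separating for every $k$. Fix $u,v,w$ as in Definition 3. The run from $u$ visits at least $k/|\Sigma|$ states. The two runs start with two states, and each step adds at most two. So at least $k/(2|\Sigma|)-1$ steps enter a state that neither run has visited before.

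At each such step, choose one new state $x$. It differs from both source states. It also differs from the other target state, because the runs never meet.

Reveal the potentials in order of first visit, with $\Phi(x)$ last within its step. Given everything revealed earlier, the difference between the two rewards at this step takes two equally likely values at distance $\gamma/3$. At most one of them has absolute value below $\gamma/6$. Multiplying these conditional probabilities proves the claim.

Apply Theorem 1 with accuracy $\varepsilon/6$ and $k=\lceil2|\Sigma|(1+\log_2N_0)\rceil=O(\log N_1)$. Extend the resulting policy arbitrarily beyond time $H$. Since $\gamma^H/(1-\gamma)\le\varepsilon/6$, it is $\varepsilon/3$-optimal for the infinite-horizon objective of $\sigma$.

On every infinite trajectory the potentials telescope:
$$3\sum_t\gamma^t\sigma(v_t,\ell_t)=\frac1{1-\gamma}-\Phi(v_I)+\sum_t\gamma^t\sigma_0(v_t,\ell_t).$$
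Hence the policy is $\varepsilon$-optimal for $\sigma_0$. ∎

## J Proof of Theorem 4

*The machines.* Put $B=\lceil3\cdot2^{3hk}\rceil$. The states are $(i,x)$ for $1\le i\le B$ and $x\in\mathbb Z_k$, together with two absorbing states $\top$ and $\bot$. The initial state is $(1,0)$, and we identify $(B+1,0)$ with $\top$.

Each block $i$ has a secret function $\psi_i:\mathbb Z_k\to\mathbb Z_k$. The labels are $\emptyset,\mathsf a,\mathsf b,\mathsf c,\mathsf d$, and they act as follows:

- $\mathsf a$ sends $(i,x)$ to $(i,x+1)$;
- $\mathsf b$ sends $(i,x)$ to $(i,\psi_i(x))$;
- $\mathsf c$ sends $(i,x)$ to $\bot$ if $x\ne0$;
- $\mathsf d$ sends $(i,0)$ to $(i+1,0)$.

This lists $3k$ transitions per block. All other transitions are self-loops. Self-loops pay 1 at $\top$ and 0 elsewhere.

*The MDP.* The MDP is a line along which both actions advance. It has $k$ rounds for each block. Round $x\in\{0,\dots,k-1\}$ emits $\mathsf a^x\mathsf b$, then has $k-1$ steps in which the action selects $\mathsf a$ or $\emptyset$, and then emits $\mathsf c$. After the last round of a block, the MDP emits $\mathsf d$.

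Let $T$ be the total length of these steps, so that $2<T\le B(2k^2+1)$. The line ends with $3T$ steps labeled $\emptyset$, and $H=4T$.

Let $j_x$ be the number of labels $\mathsf a$ that the agent selects in round $x$ of block $i$. Call $x\mapsto-j_x$ its *guess* for that block. The machine reaches $\top$ exactly when every guess equals the corresponding secret. In that case the return lies in $[3T,4T]$, and otherwise it is at most $T$.

A policy that reaches $\top$ with probability at most $1/2$ has value at most $5T/2<3T-1$. So a 1-optimal policy guesses each $\psi_i$ with probability greater than $1/2$.

*The bound.* Choose the secrets independently and uniformly. Independently of them, draw a value from $\mathcal D$ for each listed transition. A draw is ignored if its transition turns out to be a self-loop. Call a block *silent* if all its $3k$ draws are zero. The probability that no block is silent is $(1-2^{-3hk})^B\le e^{-3}$.

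Condition on the draws, and let $i$ be the first silent block. Condition also on all other secrets and on the learner's coins. The secret $\psi_i$ is still uniform among $k^k$ functions.

Rewards before block $i$ do not depend on $\psi_i$. Rewards during block $i$ are zero, and they stay zero afterward if the guess for that block is wrong. Until its first correct guess, the learner therefore follows a fixed sequence of at most $K$ guesses for block $i$. If all of them are wrong, it returns a fixed policy, which gives probability greater than $1/2$ to at most one further guess.

The learner thus succeeds with probability at most $e^{-3}+(K+1)/k^k$ on average over the family. If this is at least $1/2$, then $K+1\ge k^k/3$. ∎
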